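\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\newcommand{\done}{\hfill$\bullet$\medskip}

\title{Optimal control bands for integrable L\'evy cash flows with quadratic opportunity cost, equal fixed costs and arbitrary proportional costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted impulse control of a cash balance when the opportunity cost is quadratic and each transfer carries a fixed and a proportional charge. If deposits and withdrawals have the same fixed charge, we prove that a control band policy is optimal for every L\'evy process with finite mean and for all nonnegative proportional charges. No symmetry, unimodality or smoothness of the jumps is needed. For these costs, the result replaces the verification theorem of Lakner and Reed, which assumes that a free boundary problem has a smooth solution, by an existence theorem. The restriction on the fixed charges is sharp: whenever they differ, there is a Poisson cash flow for which no control band policy is optimal from all initial states.
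\end{abstract}

\section{Introduction}

In the cash management problem a balance moves at random, and a manager pays for its distance from a target level. The manager may deposit or withdraw at any time, at a fixed charge plus a charge proportional to the amount. The natural rule is a control band $a<\alpha\le\beta<b$: raise the balance to $\alpha$ when it falls to $a$ or below, and lower it to $\beta$ when it reaches $b$ or above. For a L\'evy cash flow, Lakner and Reed \cite[Theorem 3.1]{LR} prove that such a rule is optimal provided that a certain integro-differential free boundary problem has a $C^1$ solution which satisfies two further inequalities. They do not prove that such a solution exists. In their example, a Brownian motion with exponential jumps and quadratic opportunity cost, the conclusion depends on seven nonlinear equations having a solution with prescribed signs.

Our main result, Theorem \ref{main}, removes these hypotheses when the opportunity cost is quadratic and the two fixed charges are equal. An optimal band then exists for every L\'evy process with finite mean, every discount rate and all nonnegative proportional charges. This includes cases which the verification theorem cannot reach, because the value function has corners at $a$ and $b$. In Section \ref{example} we show that the statement fails for every pair of unequal fixed charges, whatever the discount rate and the proportional charges. We do not treat other opportunity costs.

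The proof starts with a random walk and follows a family of bands as the fixed charge grows from zero. Optimality could be lost in two ways: an edge of the band could degenerate, or intervention could become profitable at an interior point. We exclude the first with the help of an inequality for walks of bounded range, and the second by a coupling argument. A limit then gives the L\'evy case.

For Brownian motion, the optimality of bands goes back to Constantinides and Richard \cite{CR} and Harrison, Sellke and Taylor \cite{HST}. Buckley and Korn \cite{BK} treat quadratic costs, and Dai and Yao \cite{DY} convex ones. With one-sided jumps, optimal policies are known when control acts in one direction \cite{Y17} or carries no fixed charge \cite{BY}. Bar-Ilan, Perry and Stadje \cite{BPS} and Yamazaki \cite{Y14} compute the cost of a given band. Yamazaki conjectures that a band is optimal for spectrally one-sided processes under a condition such as convexity, and Theorem \ref{main} settles the quadratic case with equal fixed charges. In discrete time, Neave \cite{N} shows that bands can fail to be optimal. He proves their optimality for equal fixed charges, no proportional charges, a symmetric quasi-convex loss and quasi-concave densities. Chen and Simchi-Levi \cite{CS} describe optimal policies by means of symmetric $K$-convexity, and our Lemma \ref{envelope} is a variant of that idea. Our path decomposition is the splitting at the maximum of Greenwood and Pitman \cite{GP}, with a constraint on the range. Its analytic counterpart is the Gohberg--Semencul inversion formula \cite{GS}. Improving a band by moving its edges is also the basis of the numerical method of Feng and Muthuraman \cite{FM} for Brownian motion.

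\section{The Model}

We use the model of \cite{LR}. The uncontrolled balance $Y$ is a L\'evy process with respect to a filtration satisfying the usual conditions. It starts from $x$ under $P_x$, and its characteristics $(\mu,\sigma^2,\nu)$ satisfy
\begin{equation}\int_{\{|y|\ge1\}}|y|\,\nu(dy)<\infty.\label{mean}\end{equation}
A policy $(T,\Xi)$ consists of increasing stopping times $\tau_n$, possibly infinite, and $\mathcal F_{\tau_n}$-measurable amounts $\xi_n$. The controlled balance is $X_t=Y_t+\sum_{\tau_n\le t}\xi_n$, and the cost is
$$I(x,T,\Xi)=E_x\Big[\int_0^\infty e^{-\lambda t}\phi(X_t)\,dt+\sum_n e^{-\lambda\tau_n}g(\xi_n)\Big].$$
Here $\lambda>0$, $g(0)=0$ and
$$\phi(x)=(x-\rho)^2,\qquad g(\xi)=\begin{cases}C+c\xi,&\xi>0,\\ D-d\xi,&\xi<0,\end{cases}$$
with $\rho\in\R$, $C,D>0$ and $c,d\ge0$. A policy is admissible if $e^{-\lambda t}|X_t|$ is bounded, and $V(x)$ is the infimum of the cost over admissible policies. Our lower bounds hold for all policies.

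For $a<\alpha\le\beta<b$, the \emph{control band policy} intervenes exactly when the balance is outside $(a,b)$. It moves the balance to $\alpha$ from $(-\infty,a]$ and to $\beta$ from $[b,\infty)$. It keeps $X$ bounded, so it is admissible.

\section{Main Results}

Let $Mf(x)=\inf_{\eta\ne0}\{f(x+\eta)+g(\eta)\}$. For smooth $f$ with bounded derivatives let
$$\A f(x)=\tfrac12\sigma^2f''(x)+\mu f'(x)+\int\big[f(x+y)-f(x)-f'(x)y1_{\{|y|<1\}}\big]\nu(dy).$$
By (\ref{mean}), $|\A f|\le \mathrm{const}\,(\|f'\|_\infty+\|f''\|_\infty)$. We write $f^\epsilon$ for the convolution of $f$ with a smooth even probability density supported in $[-\epsilon,\epsilon]$. Note that $\phi^\epsilon-\phi$ is a constant in $[0,\epsilon^2]$.

\begin{theorem}\label{main}
Let $Y$ be any L\'evy process satisfying (\ref{mean}). Let $\phi(x)=(x-\rho)^2$, $\lambda>0$, $c,d\ge0$ and $C=D>0$. Then there are $a<\alpha\le\beta<b$ such that the control band policy is optimal from every initial state. Moreover $f=V$ is Lipschitz and satisfies
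\begin{itemize}
\item[(i)] $\A f^\epsilon-\lambda f^\epsilon+\phi^\epsilon\ge0$ on $\R$, for every $\epsilon>0$;
\item[(ii)] $f\le Mf$ on $\R$;
\item[(iii)] equality holds in (i) on $(a+\epsilon,b-\epsilon)$;
\item[(iv)] $f(x)=f(\alpha)+g(\alpha-x)$ for $x\le a$, and $f(x)=f(\beta)+g(\beta-x)$ for $x\ge b$.
\end{itemize}
\end{theorem}

The core of the proof is the following statement about random walks, which we establish in Section \ref{walk}.

\begin{proposition}\label{rw}
Let $S$ be a random walk from $0$ whose step has finite mean and a bounded density with a bounded continuous derivative. Let $0<\theta<1$ and $Ph(x)=\theta E\,h(x+S_1)$. Suppose that $C=D$ and $c+d>0$. Then there are $a<\alpha\le\beta<b$ and a continuous function $v$, of class $C^1$ on $[a,b]$, which satisfies (ii), (iv) and
$$v(x)\le x^2+Pv(x)\ \text{ on }\R,\quad\text{with equality on }[a,b].$$
Furthermore $v'(a+)<-c$ and $v'(b-)>d$.
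\end{proposition}

We also need the usual verification argument in a form that allows corners.

\begin{lemma}\label{verify}
If $f$ is Lipschitz and satisfies (i) and (ii), then $f(x)\le I(x,T,\Xi)$ for every policy. If it also satisfies (iii) and (iv), then $f$ is the cost of the control band policy.
\end{lemma}

{\bf Proof:} Take a policy of finite cost. Then $\tau_n\to\infty$ a.s., since the fixed charges are positive. Property (ii) passes to $f^\epsilon$. Apply It\^o's formula to $e^{-\lambda t}f^\epsilon(X_t)$. The stochastic integrals are martingales, by (\ref{mean}) and the boundedness of the derivatives of $f^\epsilon$. Hence
$$f^\epsilon(x)\le I(x,T,\Xi)+\epsilon^2/\lambda+e^{-\lambda t}E_xf^\epsilon(X_t).$$
Since $\int_0^\infty e^{-\lambda t}E_xX_t^2\,dt<\infty$, the last term tends to $0$ along some sequence $t\to\infty$. Letting $\epsilon\to0$ proves the first claim.

For the second, let $x\in(a,b)$ and let $\tau_\delta$ be the exit time of $Y$ from $(a+\delta,b-\delta)$. The variable $\sup_te^{-\lambda t}|Y_t|$ is integrable. Dynkin's formula for $f^\epsilon$ with $\epsilon<\delta$, followed by $\epsilon\to0$, therefore gives
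$$f(x)=E_x\Big[\int_0^{\tau_\delta}e^{-\lambda t}\phi(Y_t)\,dt+e^{-\lambda\tau_\delta}f(Y_{\tau_\delta})\Big].$$
By quasi-left-continuity, as $\delta\downarrow0$ the times $\tau_\delta$ increase to the exit time $\tau$ from $(a,b)$, and $Y_{\tau_\delta}\to Y_\tau$ on $\{\tau<\infty\}$. So the identity holds for $\tau$. Now use (iv) and iterate. The remainder tends to zero because $E_\alpha e^{-\lambda\tau}<1$ and $E_\beta e^{-\lambda\tau}<1$.\done

{\bf Proof of Theorem \ref{main}:} By translation assume $\rho=0$. Let $\zeta$ be a standard normal variable independent of $Y$, and put
$$\A_nh(x)=n\big[E_0h(x+Y_{1/n}+\zeta/n)-h(x)\big].$$
For smooth $h$ with bounded derivatives, $\A_nh(x)$ differs from $n\int_0^{1/n}E_x\A h(Y_s)\,ds$ by at most $\|h''\|_\infty/(2n)$. Thus, with a constant independent of $n$,
\begin{equation}\A_nh(x)\to\A h(x),\qquad|\A_nh|\le\mathrm{const}\,(\|h'\|_\infty+\|h''\|_\infty).\label{An}\end{equation}
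Let $d_n=d+1/n$. Apply Proposition \ref{rw} with step $Y_{1/n}-Y_0+\zeta/n$, with $\theta=n/(\lambda+n)$, and with the charges $C,c,d_n$ multiplied by $\lambda+n$. We obtain levels $a_n<\alpha_n\le\beta_n<b_n$ and a function $f_n=v/(\lambda+n)$. It satisfies (ii) and (iv) with $d_n$ in place of $d$, and
\begin{equation}\lambda f_n(x)\le x^2+\A_nf_n(x),\quad\text{with equality on }[a_n,b_n].\label{fn}\end{equation}

We claim that these objects are bounded uniformly in $n$. Put $L=c+d+1$. Fix a smooth $\chi\ge0$ with bounded derivatives, $\chi(0)=0$ and $\chi(y)\ge C+L|y|$ for $|y|\ge1$. The minimum of $f_n$ is attained in $[a_n,b_n]$, so (\ref{fn}) gives $f_n\ge0$. By (ii), $f_n-\chi$ attains its maximum at some $y\in[-1,1]$. There
$$\lambda f_n(0)\le\lambda f_n(y)\le1+\A_n\chi(y).$$
Hence $0\le f_n(x)\le\mathrm{const}+L|x|$.

Next put $u(y)=f_n(b_n)+d_n(y-b_n)-f_n(y)$. By (ii) and (iv), $u\le C$ everywhere and $u\le0$ outside $(a_n,b_n)$. Since $f_n'(b_n-)>d_n$, there is $x\in(b_n-1,b_n)$ with $u(x)>0$. Then $u-\chi(\cdot-x)$ has a positive maximum at some $y\in(a_n,b_n)$ with $|y-x|<1$. At this point
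$$y^2=\lambda f_n(y)-\A_nf_n(y)\le\lambda f_n(y)+\A_n\chi(y-x)-d_nE_0Y_1\le\mathrm{const}+\lambda L|y|.$$
So $b_n$ is bounded, and so is $a_n$ by symmetry. Finally, differentiating (\ref{fn}) on $(a_n,b_n)$ gives $\|f_n'\|_\infty\le\max\{L,2|a_n|/\lambda,2|b_n|/\lambda\}$.

Along a subsequence the four levels converge, and $f_n\to f$ locally uniformly with $f$ Lipschitz. The limit satisfies (ii). It also satisfies $f(x)=f(\alpha)+C+c(\alpha-x)$ for $x\le a$, and the analogous identity for $x\ge b$. As $C>0$, this forces $a<\alpha$ and $\beta<b$, and gives (iv). The $f_n$ are affine on each side of a fixed compact interval, with converging slopes. So the first two derivatives of $f_n^\epsilon$ converge uniformly. Mollifying (\ref{fn}) and using (\ref{An}) now gives (i) and (iii). Lemma \ref{verify} completes the proof.\done

\section{Analysis of the Optimal Control for a Random Walk}\label{walk}

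Throughout this section the assumptions of Proposition \ref{rw} are in force. They are preserved when $S$ is replaced by $-S$ and $c,d$ are interchanged, so each statement about one edge of a band has a mirror image.

For $y,z\ge0$ let $\tau=\tau(y,z)$ be the exit time of $S$ from $[-y,z]$. We call the exit ``up'' or ``down'' according to its side, and put
$$\pi_+(y,z)=E[\theta^\tau;\text{up}],\qquad\pi_-(y,z)=E[\theta^\tau;\text{down}],\qquad N(y,z)=E\sum_{j<\tau}\theta^j.$$
Then $\pi_++\pi_-\le\theta$. The function $\pi_+$ increases in $y$ and decreases in $z$, and $\pi_-$ does the opposite.

For a finite path $(S_0,\dots,S_j)$ let $A=A_j=-\min_iS_i$ and $B=B_j=\max_iS_i$. Given $\ell>0$, define a probability measure on finite paths by
$$\Q[\Phi]=\frac1\Theta\sum_{j\ge0}\theta^jE[\Phi(S_0,\dots,S_j);\,A_j+B_j\le\ell],$$
where $\Theta\in[1,1/(1-\theta)]$ is the normalizing constant. Put $\bar B=\ell-B$. The path started from $y$ stays in $[0,\ell]$ exactly when $A\le y\le\bar B$. For $y\in\R$ let
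$$F(y)=\Q(A\le y),\qquad G(y)=\Q(\bar B\ge y),\qquad\psi(y)=F(y)+G(y)-1=\Q(A\le y\le\bar B).$$
Thus $\psi=0$ outside $[0,\ell]$, while on $[0,\ell]$ we have $\Theta\psi(y)=N(y,\ell-y)$ and $\psi-P\psi=1/\Theta$. Let $\mu_A$ and $\mu_B$ be the laws of $A$ and $\bar B$. Being a convolution, $P$ also acts on measures.

\begin{lemma}\label{split}
The only atom of $\mu_A$ is at $0$, and the only atom of $\mu_B$ is at $\ell$. These two measures span the finite signed measures $\gamma$ on $[0,\ell]$ that satisfy $\gamma=P\gamma$ on $(0,\ell)$. The functions $F-PF$ and $G-PG$ are constant on $[0,\ell]$, and the second constant is positive.
\end{lemma}

{\bf Proof:} Cut a path at its maximum, which is a.s.\ attained once. The first piece ends at its maximum, and the second never exceeds its starting point. If $R_1,R_2$ are their ranges, then $A+B=\max(R_1,R_2)$. So the two pieces are independent under $\Q$.

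Let $A'=B-S_j$ be the final depth of the second piece. Reversing the order of the increments of the whole path preserves $\Q$ and the range, and interchanges $A$ and $A'$. Reversing the second piece alone turns it into a path that ends at its minimum. Hence $\mu_A$ is proportional to
$$\gamma_0(dy)=\sum_{j\ge0}\theta^j\,\mathrm{Prob}\big(-S_j\in dy,\ y+S_i\in[0,\ell]\text{ for }i\le j\big).$$
Conditioning on the first step gives $\gamma_0=\delta_0+P\gamma_0$ on $[0,\ell]$. The mirror statement holds for $\mu_B$. As $P$ has norm $\theta<1$, a solution $\gamma$ is determined by its atoms at $0$ and $\ell$. Integration shows that $F-PF$ and $G-PG$ are constant, and $G(0)=1$ gives the sign.\done

For $a<b$ let $v=v_{a,b}$ be the continuous function which satisfies $v=x^2+Pv$ on $[a,b]$, has slope $-c$ on $(-\infty,a]$, and has slope $d$ on $[b,\infty)$. After rescaling $[a,b]$ to $[0,1]$, this is a linear equation whose operator is a contraction and whose kernel and source are $C^1$ in all variables. So $v$ exists, is unique, and is $C^1$ in $(a,b,x)$ for $a\le x\le b$. Define
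$$u_-(x)=v(a)-c(x-a)-v(x),\qquad u_+(x)=v(b)+d(x-b)-v(x).$$
Then $u_-$ vanishes to the left of $a$, $u_+$ vanishes to the right of $b$, and both have the second derivative $u''=-v''$, a signed measure. We take $\ell=b-a$ and identify $x$ with $y=x-a$. When the band is held fixed we use the coordinate $y$.

\begin{lemma}\label{formula}
There are numbers $p$ and $q$, with the signs of $v'(b-)-d$ and $-c-v'(a+)$ respectively, such that
\begin{equation}u''=2\Theta\,(q\mu_A+p\mu_B-\psi\,dy),\qquad p+q=\int\psi\,dy-\frac{c+d}{2\Theta}.\label{second}\end{equation}
If the edges move with velocities $\dot a,\dot b$, and $\eta_-=-2\Theta q\dot a$, $\eta_+=2\Theta p\dot b$, then at each fixed $x\ne a,b$
\begin{equation}\dot u_+=\eta_+G-\eta_-(1-F),\qquad\dot u_-=\eta_-F-\eta_+(1-G).\label{move}\end{equation}
\end{lemma}

{\bf Proof:} We have $v''=2+Pv''$ on $(a,b)$, so Lemma \ref{split} applies to $2\Theta\psi\,dy-v''$. Its atoms give the signs, and the total mass $c+d$ of $v''$ gives $p+q$.

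The function $\partial_bv$ is $P$-invariant on $(a,b)$ and constant on each side of the band. It is continuous at $a$ and jumps by $v'(b-)-d$ at $b$. By Lemma \ref{split} its derivative in $x$ is $2\Theta p\mu_B$. In the same way $\partial_av$ has derivative $2\Theta q\mu_A$. Since $\dot u_\pm(x)=\dot v(\pm\infty)-\dot v(x)$, we get (\ref{move}).\done

The quantity $\Theta\int\psi=\int_0^\ell N(y,\ell-y)\,dy$ increases strictly and continuously from $0$ to $\infty$ with $\ell$. So $p+q$ vanishes at one length $\ell_0>0$ and is positive for $\ell>\ell_0$.

\begin{definition}
A band of length $\ell>\ell_0$ is \emph{balanced} if $\max u_-=\max u_+$. The common value is denoted by $K$, and $\alpha,\beta$ denote maximizers of $u_-,u_+$. A balanced band is \emph{regular} if $p,q\ge0$ and, for some choice of maximizers, $u_-\ge0$ on $[a,\alpha]$ and $u_+\ge0$ on $[\beta,b]$.
\end{definition}

Since one of $p,q$ is positive, $K>0$. The function $u_--u_+$ is affine and strictly decreasing, nonnegative at $\alpha$ and nonpositive at $\beta$. Hence $a<\alpha\le\beta<b$ for all maximizers.

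\begin{lemma}\label{family}
For each $\ell>\ell_0$ there is exactly one balanced band of length $\ell$. Its edges and $K$ are locally Lipschitz in $\ell$. As $\ell\downarrow\ell_0$ we have $K\to0$, and the band is regular for $\ell$ near $\ell_0$.
\end{lemma}

{\bf Proof:} Translate a band by $s$. In the coordinate $y$ this adds $2s\Theta\psi$ to $v'$. So it replaces $(p,q)$ by $(p+s,q-s)$, adds $2s\Theta\int_y^\ell\psi$ to $u_+$, and subtracts $2s\Theta\int_0^y\psi$ from $u_-$. Thus $\max u_+-\max u_-$ is a locally Lipschitz function of $(\ell,p)$ which increases in $p$ from $-\infty$ to $\infty$. For $\ell>\ell_0$ one of the two maxima is positive, so the slope in $p$ is locally bounded away from zero. This proves the first two claims.

At $\ell=\ell_0$ the only zero is $p=q=0$, where both maxima vanish. Hence $p,q,K\to0$ as $\ell\downarrow\ell_0$. Inside the band, $\Theta\psi\ge1$ and $\mu_A,\mu_B$ have bounded densities. So by (\ref{second}), $u_\pm$ are concave on $[a,b]$ for $\ell$ near $\ell_0$. As $K>0$, regularity follows.\done

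The next three lemmas show that regularity cannot be lost as $\ell$ grows. Let $\check v$ be the greatest convex minorant of $v$, and let $Z=K-(v-\check v)$.

\begin{lemma}\label{envelope}
For a regular band and any maximizers $\alpha,\beta$, the following hold.
\begin{itemize}
\item[(a)] $0\le Z\le K$. Also $Z=u_-$ on $(-\infty,\alpha]$, $Z=u_+$ on $[\beta,\infty)$, and $Z\ge(1-\theta)K$ on $[\alpha,\beta]$.
\item[(b)] $v$ satisfies (ii) and (iv) with both fixed charges equal to $K$.
\item[(c)] $u_+(\beta+h)\ge h^2N(\beta-a,b-\beta-2h)$ for $0<h\le(b-\beta)/2$.
\end{itemize}
\end{lemma}

{\bf Proof:} The slopes of $\check v$ lie in $[-c,d]$. The lines of slopes $-c$ and $d$ through $(\alpha,v(\alpha))$ and $(\beta,v(\beta))$ lie below $v$, so $\check v$ coincides with them on $(-\infty,\alpha]$ and $[\beta,\infty)$. This gives the two formulas for $Z$.

Let $\Omega=\sup(v-\check v)<\infty$. On $[\alpha,\beta]$ the function $x^2+P\check v$ is a convex minorant of $v$, and $\check v=v$ at both ends. Hence $\check v\ge x^2+P\check v$, and so $v-\check v\le\theta\Omega$, on this interval. For the maximizers in the definition of regularity, $v-\check v\le K$ outside the interval. Thus $\Omega\le K$, which proves (a).

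Property (ii) follows from $\check v\le v\le\check v+K$ and the bounds on the slopes of $\check v$. Property (iv) says that $u_-(\alpha)=u_+(\beta)=K$.

For (c), let $U(x)=v(x)+v(x+2h)-2v(x+h)$. Then $U=2h^2+PU$ on $[a,b-2h]$. Outside this interval $Z(x)$ or $Z(x+2h)$ vanishes, so
$$U(x)\ge2Z(x+h)-Z(x)-Z(x+2h)\ge-K.$$
Stopping the walk when it leaves the interval gives $U(\beta)\ge2h^2N(\beta-a,b-\beta-2h)-K$. On the other hand $U(\beta)\le2u_+(\beta+h)-K$.\done

\begin{lemma}\label{edges}
For a regular band, $p>0$ and $q>0$.
\end{lemma}

{\bf Proof:} By symmetry it suffices to exclude $p=0$. Suppose that $p=0$, so that $q>0$, and use the coordinate $y$.

\emph{Case 1: $\beta<\ell/2$.} Let $m=\Q[A]$. Proposition \ref{range} in the Appendix states that $m<\ell/2$ and
$$\int_0^\ell(y-m)\psi\,dy>\int_m^{\ell/2}(y-m)\psi\,dy.$$
By (\ref{second}),
$$u_-(m)-u_+(m)=\int(m-y)\,u''(dy)=2\Theta\int_0^\ell(y-m)\psi\,dy>0.$$
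Since $u_--u_+$ decreases and is nonpositive at $\beta$, we have $m<\beta$. As $u_+'(\beta)=0$ and $u''\ge-2\Theta\psi\,dy$,
$$u_+(m)\ge K-2\Theta\int_m^\beta(y-m)\psi\,dy.$$
Adding the last two displays gives $u_-(m)>K$, a contradiction.

\emph{Case 2: $\beta\ge\ell/2$.} We first show that the right derivative of $Z$ satisfies
\begin{equation}Z'(w)\le2\sqrt{K\Theta F(w)},\qquad0\le w<\ell.\label{slope}\end{equation}
For $w\le\alpha$, (\ref{second}) gives $Z'(w)\le2q\Theta F(w)$. For $w>\alpha$, let $w_0$ be the last point of $[\alpha,w]$ at which $Z=K$. There $\check v$ touches the differentiable function $v$, so $Z'(w_0)=0$. Also $\check v$ is affine on $[w_0,w]$, and the same bound follows.

Suppose $Z'(w)>0$ and put $s=Z'(w)/(2\Theta F(w))\le q$. Since $Z''\ge u''\ge2\Theta(q\mu_A-F\,dy)$,
\begin{align*}K\ge Z(w+s)\ge{}& Z(w)+sZ'(w)-\Theta F(w)s^2\\
&+\Theta\int_{(w,w+s]}\big[2q(w+s-y)-(w+s-y)^2\big]\mu_A(dy).\end{align*}
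The integrand and $Z(w)$ are nonnegative, and (\ref{slope}) follows.

Now write $K=\int(y-\beta)_+u''(dy)$ as a sum over paths:
\begin{equation}K=\sum_{j\ge0}\theta^jE\Big[2q(A_j-\beta)_+-\int_{A_j}^{\bar B_j}2(y-\beta)_+dy;\ A_j\le\bar B_j\Big].\label{paths}\end{equation}
In particular $\gamma=\Q(A>\beta)$ is positive. Let $\tau=\tau(\beta,\ell-\beta)$. On a down exit put $h=\bar B_\tau-\beta$ and $w=\bar B_\tau-A_\tau<h$. After an up exit all terms of (\ref{paths}) vanish. After a down exit,
$$A_j=A_\tau+A^*,\qquad\bar B_j=A_\tau+\min(w,\bar B^*),$$
where the stars refer to the path restarted at $\tau$. By the strong Markov property,
\begin{equation}\gamma=E[\theta^\tau F(w);\text{down}].\label{gamma}\end{equation}
For the same reason, the terms with $j\ge\tau$ contribute nothing if $w<0$, and otherwise contribute $\theta^\tau$ times
$$\int_{[0,w]}(h-w+y)\,u''(dy)\le\int_{[0,w]}(h-w+y)\,Z''(dy)=hZ'(w)-Z(w)\le2h\sqrt{K\Theta F(w)}.$$
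The terms with $j<\tau$ contribute
$$-E\sum_{j<\tau}\theta^j(\bar B_j-\beta)^2=-\int_0^{\ell-\beta}2s\,N(\beta,\ell-\beta-s)\,ds.$$

To bound $N$ from below, split the sum defining $\Theta$ at $\tau(\beta,z)$. This gives $\Theta\le N+\Theta\pi_++\Theta F(\ell-\beta)\pi_-$, with all arguments equal to $(\beta,z)$. Here $F(\ell-\beta)\le F(\beta)=1-\gamma$ and $\pi_++\pi_-<1$. Hence $N(\beta,z)>\Theta\gamma\,\pi_-(\beta,z)$. Since $\pi_-(\beta,\ell-\beta-s)=E[\theta^\tau;\text{down},h\ge s]$, we conclude that
$$K<E\big[\theta^\tau\big(2h\sqrt{K\Theta F(w)}-\Theta\gamma h^2\big);\text{down}\big]\le\frac K\gamma E[\theta^\tau F(w);\text{down}].$$
By (\ref{gamma}) the right side equals $K$, a contradiction.\done

\begin{lemma}\label{ratio}
For a regular band and any maximizers $\alpha,\beta$, put
$$\omega_-=F(\alpha)+1-F(\beta),\qquad\omega_+=G(\beta)+1-G(\alpha).$$
Then $(1-F(y))/G(y)<\omega_-/\omega_+$ for $(\beta+\ell)/2\le y\le\ell$.
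\end{lemma}

{\bf Proof:} Let $\varphi\le1$ be the maximum of $(1-F)/G$ on this interval, attained at $y_0$. Put
$$J=\varphi G-(1-F),\qquad\hat J=J+1-\varphi=F-\varphi(1-G)\ge\psi.$$
Then $J(y_0)=0$, $J\ge0$ on $[y_0,\infty)$, $J=0$ on $(\ell,\infty)$, and $\hat J=0$ on $(-\infty,0)$. The claim is that $J(\beta)<\hat J(\alpha)$. Let
$$J^*=\max_{\R}J,\qquad\hat J^*=\max_{[0,\alpha]}\hat J>0.$$
If $J^*=0$ the claim is clear. So let $J^*=J(y_1)>0$, with $y_1\in[0,\ell]$.

By Lemma \ref{split}, $J-PJ$ is constant on $[0,\ell]$. Hence, for $0\le y\le y'\le\ell$ and $\tau=\tau(y,\ell-y')$,
\begin{equation}J(y)-J(y')=E[\theta^\tau J(y+S_\tau);\text{up}]-E[\theta^\tau\hat J(y'+S_\tau);\text{down}].\label{couple}\end{equation}
Taking $y'=y_0$ gives $J(y)\le\pi_+(y,\ell-y_0)J^*<J^*$ for $y\le y_0$. So $y_1>y_0$. With $\pi=\pi_+(\beta,\ell-y_1)$ we also get $J(\beta)\le\pi J^*$. Taking $y'=\alpha$ gives $\hat J^*-\hat J(\alpha)\le\pi J^*$. It is therefore enough to prove
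\begin{equation}2\pi J^*<\hat J^*.\label{goal}\end{equation}

Suppose first that $y_1-y_0\le2\alpha$. Then $\hat J\le2\hat J^*$ on $[0,y_1-y_0]$. Indeed, for $\alpha<y'\le y_1-y_0$ apply (\ref{couple}) with $y=y'-\alpha$. An up exit leaves $y+S_\tau>\ell-\alpha>y_0$, where $J\ge0$. A down exit leaves $y'+S_\tau<\alpha$. So $\hat J(y')\le\hat J(y)+\hat J^*\le2\hat J^*$. Now (\ref{couple}) for the pair $(y_0,y_1)$ gives
$$J^*\le2\hat J^*\pi_-(y_0,\ell-y_1)\le2\hat J^*(\theta-\pi).$$
Since $4\pi(\theta-\pi)<1$, (\ref{goal}) follows.

Suppose next that $y_1-y_0>2\alpha$. Put $h=(y_1-\beta)/2\ge y_1-y_0$ and $N=N(\beta,\ell-y_1)$. Since $J=\psi-(1-\varphi)G$, Lemma \ref{split} gives $J-PJ\le1/\Theta$ on $[0,\ell]$. Running the walk from $y_1$ until $\tau(\beta,\ell-y_1)$ yields $J^*\le N/\Theta+(1-\pi)J^*$. By Lemma \ref{envelope}(c), $h^2N\le K$. Finally, as $u_-'(\alpha)=0$,
$$K=-\int_{[0,\alpha]}y\,u''(dy)\le2\Theta\int_0^\alpha y\psi\,dy\le\Theta\alpha^2\hat J^*.$$
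Together these give $\pi J^*\le\alpha^2\hat J^*/h^2<\hat J^*/4$, and (\ref{goal}) holds again.\done

{\bf Proof of Proposition \ref{rw}:} Follow the balanced bands as $\ell$ increases, and let dots denote derivatives in $\ell$. For almost every $\ell$, the edges and $K$ are differentiable. At such an $\ell$ we have $\dot u_-(\alpha)=\dot K=\dot u_+(\beta)$ for all maximizers. By (\ref{move}),
\begin{equation}\eta_+\omega_+=\eta_-\omega_-.\label{speed}\end{equation}
Since $\dot b-\dot a=1$, it follows that $\eta_\pm>0$, and so $\dot a<0<\dot b$, whenever $p,q>0$.

\emph{Every balanced band is regular.} Otherwise, by Lemma \ref{family}, there is a largest $\ell^*\in(\ell_0,\infty)$ such that all bands with $\ell_0<\ell<\ell^*$ are regular. Limits of maximizers are maximizers, so the band at $\ell^*$ is regular. By Lemma \ref{edges}, $p,q>0$ near $\ell^*$.

Let $\beta_1\le\beta_2$ be the extreme maximizers of $u_+$ at $\ell^*$, and put $x_0=(\beta_2+b(\ell^*))/2$. By Lemma \ref{envelope}(a) and (c), $u_+>0$ on $[\beta_1-\delta,x_0]$ for some $\delta>0$. For $\ell$ near $\ell^*$ this remains true, and all maximizers of $u_\pm$ are close to maximizers at $\ell^*$. By Lemma \ref{ratio} and continuity, $(1-F)/G<\omega_-/\omega_+$ on $[x_0,b(\ell)]$ for such $\ell$. Then (\ref{move}) and (\ref{speed}) show that $u_+(x)$ is nondecreasing in $\ell$ for every $x\ge x_0$. So $u_+\ge0$ on $[\beta_1-\delta,\infty)$ for $\ell$ slightly larger than $\ell^*$. The mirror argument applies to $u_-$. This contradicts the choice of $\ell^*$.

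\emph{The bands exhaust $\R$.} By (\ref{second}) and $\psi\le F$,
$$K\ge u_-(a+q)\ge\Theta\,\Q\big[2q(q-A)_+-(q-A)_+^2\big]\ge q^2,$$
where the last step keeps only the path with $j=0$. Likewise $K\ge p^2$. Since $p+q\to\infty$, we get $K\to\infty$. Subtracting the equations for $v$ at $b$ and $\beta$, and using Lemma \ref{envelope}(b), gives
$$K+d(b-\beta)\le b^2+\theta\big(K+d(b-\beta)\big).$$
So $b^2\ge(1-\theta)K$. As $b$ increases, $b\to\infty$, and similarly $a\to-\infty$.

\emph{The inequality outside the band.} Fix $x>b$ and put $\tilde u(x)=v(b)+d(x-b)-x^2-Pv(x)$. This formula, when used on $[a,b]$, gives $u_+$. Its derivative in $\ell$ is $P\dot u_+$ plus a constant, which must therefore be the value of $\dot u_+-P\dot u_+$ on $(a,b)$. Writing $c_G>0$ for the constant $G-PG$ of Lemma \ref{split}, we find
$$\dot{\tilde u}(x)=\eta_+\big[c_G+PG(x)\big]+\eta_-\big[PF(x)-PF(b)\big]\ge0.$$
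When $b$ reaches $x$ we have $\tilde u(x)=0$. Hence $\tilde u(x)\le0$ at all earlier lengths, that is, $v(x)\le x^2+Pv(x)$. The case $x<a$ is symmetric.

Since $K$ is continuous and runs from $0$ to $\infty$, we may choose $\ell$ with $K=C$. Lemmas \ref{envelope}(b) and \ref{edges} supply the remaining claims.\done

\section{An Example}\label{example}

We now show that the assumption $C=D$ in Theorem \ref{main} cannot be weakened.

\begin{theorem}
Let $\phi(x)=(x-\rho)^2$, $\lambda>0$, $c,d\ge0$, and let $C,D>0$ be unequal. There is a process $Y$, with $Y-Y_0$ a multiple of a Poisson process, for which no control band policy is optimal from all initial states.
\end{theorem}

{\bf Proof:} By reflection assume $C>D$. Choose $L_0>0$ with
$$\max\{2C,(\sqrt C+\sqrt D)^2\}<L_0^2<2(C+D).$$
Then choose $r$ so large that $\theta=r/(\lambda+r)$ satisfies $(1+\theta)L_0^2/4-\theta C<D$. Put $s=\sqrt{\lambda+r}$, $k=(c+d)s/2$ and $L=k+L_0$. Let $Y$ jump by $-sL$ at rate $r$.

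Use the coordinate $y=(x-\rho+\lambda c/2)/s$, and write $f(x)=v(y)-cx+\mathrm{const}$. For a suitable constant, the inequality $\A f-\lambda f+\phi\ge0$ becomes
$$v(y)\le\omega(y):=y^2+\theta\,(v(y-L)-C).$$
In terms of $v$, a deposit costs $C$, and a withdrawal of size $\eta$ in the new coordinate costs $D+2k\eta$. Let $l(y)=2ky-k^2$, and define $v$ recursively by
$$v(y)=\begin{cases}\min\{C,y^2\},&y\le0,\\ y^2,&0\le y\le k,\\ \min\{\omega(y),l(y)+D\},&y>k.\end{cases}$$
For $y\le L-\sqrt C$ we have $\omega(y)=y^2$, so $v\le\omega$ everywhere. For $k\le y\le L$,
$$\omega(y)-l(y)\ge(y-k)^2-\big(C-(L-y)^2\big)_+\ge0,$$
because $L_0^2>2C$. For $y>L$, induction gives $v\ge0$ and $\omega(y)-l(y)\ge(y-k)^2-C>0$. In particular $v=l+D$ for large $y$, and $v$ is Lipschitz.

Thus $v-l$ is nonnegative, nonincreasing on $(-\infty,k]$, and at most $D$ on $[k,\infty)$. So no withdrawal improves on $v$. No deposit does either. Indeed, $0\le v(y')$ and $v(y)\le C$ when $y\le0$, while $v(y)\le v(y')+D$ for $0\le y<y'$. By Lemma \ref{verify}, $f\le V$. Equality is attained by the admissible policy which waits where $v=\omega$, and otherwise moves to $0$ from the left or to $k$ from the right.

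Consider the points $k<k+L_0-\sqrt C<k+L_0/2$. At the first and the third, $v<l+D$ by the choice of $\theta$, whereas an immediate intervention leads to a cost of at least $l+D$. An optimal band would contain both in its interior, and would therefore wait at the second point. But there $\omega=l+(L_0-\sqrt C)^2>l+D\ge v$, so waiting for the next jump is not optimal.\done

\appendix
\section{Appendix}

It remains to prove the inequality used in Case 1 of Lemma \ref{edges}. It involves only the walk. We keep the notation of Section \ref{walk}, including $A',R_1,R_2$ from the proof of Lemma \ref{split}.

\begin{proposition}\label{range}
The mean $m=\Q[A]$ satisfies $m<\ell/2$ and
$$\int_0^\ell(y-m)\psi(y)\,dy>\int_m^{\ell/2}(y-m)\psi(y)\,dy.$$
\end{proposition}

By scaling we take $\ell=1$. Put
$$W=1-A-B,\qquad\Delta=\Q[W]=\int\psi,\qquad\Gamma(z)=\Q(B\le z),\qquad\pi(z)=\pi_+(1-z,z).$$
The function $\pi$ is nonincreasing on $[0,1]$. We need the following estimates.

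\begin{lemma}\label{tools}
For $0\le z\le1$:
\begin{itemize}
\item[(a)] $\Q(A>1-z)\le(\theta-\pi(z))F(z)$ and $\Q(B>z)\le\pi(z)\Gamma(1-z)$;
\item[(b)] $\Q[W;B>z]\le\pi(z)\int_z^1\psi$;
\item[(c)] $\Q[W;B>z]\le\Delta(1-\Gamma(z))$;
\item[(d)] $\Q[WA]\ge\Delta\int_0^{1/2}(1-2F)_+$.
\end{itemize}
\end{lemma}

{\bf Proof:} (a) A path of range at most $1$ with $A>1-z$ has left $[-(1-z),z]$ downward. At that time it is at its minimum. The remaining path has range at most $1$ and depth at most $z$. The strong Markov property gives the bound $\pi_-(1-z,z)F(z)$. The second inequality is the mirror image of this bound.

(b) The number $W$ is the measure of the set of $y\in[0,1]$ from which the path stays in $[0,1]$. If $B>z$, the path has left $[-(1-z),z]$ upward, at time $\tau$ say. Hence
$$\Q[W;B>z]\le E\Big[\theta^\tau\int_0^1\psi(y+S_\tau)\,dy;\text{up}\Big]\le\pi(z)\int_z^1\psi.$$

(c) Let $H_1,H_2$ be the distribution functions of $R_1,R_2$. They are positive and absolutely continuous on $[0,1]$. Recall that $(B,R_1)$ and $(A',R_2)$ are independent and that $W=1-\max(R_1,R_2)$. Cut each of the two pieces again, at its minimum. Given $R_1=l>0$, the part of the first piece before its minimum is a path of range at most $l$ that ends at its minimum. Given $R_2=l>0$, the part of the second piece after its minimum is a path confined to $[0,l]$. Each has the law induced by the weights $\theta^j$ on such paths. Reversing the increments, we obtain
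\begin{equation}(l-B\mid R_1=l)\overset{d}{=}(A'\mid R_2\le l),\qquad(l-A'\mid R_2=l)\overset{d}{=}(B\mid R_1\le l).\label{again}\end{equation}
The laws on the right are those of $A$ and $B$ for an interval of length $l$, where $B\le l-A$. So $\Q(B\le z\mid R_1=l)\le\Q(B\le z\mid R_1\le l)$. The right side is the running $H_1$-average of the left, and is therefore nonincreasing in $l$. Consequently
$$\Q[W;B\le z]=\int_0^1H_1(l)H_2(l)\,\Q(B\le z\mid R_1\le l)\,dl\ge\Delta\Gamma(z).$$

(d) We have $\Q[WA]=\Q[WA']$ and $\Q[W\mid A',R_2]=\int_{R_2}^1H_1\le h$, where $h=\int_0^1H_1$. If $h\le2\Delta$, then $\Q[W;A'>z]\ge\Delta(1-2F(z))_+$, and (d) follows by integration.

Let $h>2\Delta$. For $0<l<1$ put $x=\Q[A'\mid R_2=l]$ and $y=1-l$. By (\ref{again}) and $B\le R_1$, we have $\int_0^lH_1\le xH_1(l)$. Also $\int_l^1H_1\ge yH_1(l)$. Hence
$$\Q[WA'\mid R_2=l]=x\int_l^1H_1\ge\frac{hxy}{x+y}\ge\Delta\min(x,y).$$
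By Jensen's inequality,
$$\Q[WA']\ge\Delta\,\Q[\min(A',1-R_2)]=\Delta\int_0^1\Q(A'>z,\,R_2\le1-z)\,dz.$$
It is now enough to show that $\Q(R_2>1-z)\le F(z)$. By reversal, $(A',R_2)$ is distributed as the depth and the range of a path of range at most $1$ that ends at its minimum. Stop at the first time the walk is at its minimum with range greater than $1-z$. At each later minimum with range at most $1$, the restarted path ends at its own minimum, with range at most $1$ and depth at most $z$. The strong Markov property gives the bound.\done

{\bf Proof of Proposition \ref{range}:} Integrals without limits are over $[0,\frac12]$. Let $\Lambda$ and $\Lambda_0$ be the left and right sides of the asserted inequality. Put
$$\varepsilon=\tfrac12-m,\qquad\kappa=\pi(\tfrac12),\qquad\tilde F=\min(F,\tfrac12),\qquad e(z)=F(z)-\Q(A>1-z).$$

\emph{Step 1: first moments.} We have $\varepsilon=\int e$, and $e>\pi F$ by Lemma \ref{tools}(a). So $\varepsilon>0$. Define
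$$\varepsilon_1=\int\tilde F(\pi-\kappa),\qquad\varepsilon_2=\int(e-\tilde F\pi),\qquad\text{so that}\quad\varepsilon=\varepsilon_1+\varepsilon_2+\kappa\int\tilde F.$$
Where $F>\frac12$ we have $e\ge2F-1$ and $2e-\pi\ge e(2F-1)/F\ge(2F-1)^2$. Hence
\begin{equation}2\varepsilon_2\ge\int(2F-1)_+^2.\label{excess}\end{equation}
Lemma \ref{tools}(a) also gives $\Gamma(\frac12)\ge\frac12$ and
$$\Delta-\varepsilon=\tfrac12-\Q[B]=\int\big[\Gamma(1-z)-\Q(B>z)\big]dz\ge\tfrac12\int(1-\pi)\ge\int\tilde F(1-\pi).$$
Therefore
\begin{equation}\Delta\ge\varepsilon,\qquad\Delta\ge\varepsilon_2+\int\tilde F.\label{Delta}\end{equation}

\emph{Step 2: a lower bound for $\Lambda$.} Since $\psi(y)=\Q(A\le y\le1-B)$,
\begin{equation}2\Lambda=2\Delta\varepsilon+\Q[WA]-\int_0^1\Q[W;B>z]\,dz.\label{identity}\end{equation}
Let $\Psi(z)=\int_0^z\psi$. For $z>\frac12$, Lemma \ref{tools}(b) bounds the last integrand by $\kappa(\Delta-\Psi)$. For $z\le\frac12$, a convex combination of (b) and (c) bounds it by
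$$2\tilde F\pi(\Delta-\Psi)+(1-2\tilde F)\big[\Delta-\kappa\Psi-(1-\kappa)\Delta\Gamma\big].$$
Insert these bounds and Lemma \ref{tools}(d) in (\ref{identity}), and use $\int\Psi-\int_{1/2}^1(\Delta-\Psi)=\Delta\varepsilon-\Lambda$. The result is
\begin{equation}(2+\kappa)\Lambda\ge2\Delta\varepsilon_2+\kappa\Delta\varepsilon+\int2\tilde F(\pi-\kappa)\Psi+(1-\kappa)\Delta\int(1-2\tilde F)\Gamma.\label{lower}\end{equation}
Define the nonincreasing function
$$k(y)=\min\Big\{\int_y^{1/2}2\tilde F(\pi-\kappa),\ (1-\kappa)\varepsilon\Big\}.$$
By Fubini's theorem the third term on the right of (\ref{lower}) is at least $\int k\psi$. The first entry in the minimum is at least $2\varepsilon_1-2(1-\kappa)\int_0^y\t\tilde F$. Changing variables to $s=\varepsilon_1/(1-\kappa)-\int_0^y\tilde F$ gives
\begin{equation}\int k\tilde F\ge(1-\kappa)\int_0^{\varepsilon_1/(1-\kappa)}\min(2s,\varepsilon)\,ds\ge\varepsilon\varepsilon_1-\tfrac14(1-\kappa)\varepsilon^2.\label{k}\end{equation}

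\emph{Step 3: comparison with $\Lambda_0$.} On $[0,\frac12]$ let $\varrho(y)=1-2\Q(B>1-y)$. By Lemma \ref{tools}(a), $\Q(B>1-y)\le\kappa\Gamma(y)$. So $\varrho$ is nonincreasing, with $0\le\varrho\le1$ and $1-\varrho\le2\kappa$. We have
$$\psi=\varrho\tilde F-\tfrac12(1-\varrho)(1-2\tilde F)+\tfrac12(2F-1)_+.$$
Since $k\le(1-\kappa)\Delta$, the last term of (\ref{lower}) covers the contribution of the middle term here to $\int k\psi$. In $\Lambda_0$ we drop the middle term, and bound the last one by (\ref{excess}) and the Cauchy--Schwarz inequality. With $w(y)=k(y)-(2+\kappa)(y-m)_+$ this gives
$$(2+\kappa)(\Lambda-\Lambda_0)\ge2\Delta\varepsilon_2+\kappa\Delta\varepsilon+\int w\varrho\tilde F-(2+\kappa)\sqrt{\varepsilon^3\varepsilon_2/6}.$$

The function $w$ is nonincreasing and has a zero in $[0,\frac12]$. If $\varrho_0$ is the value of $\varrho$ there, then $\int w\varrho\tilde F\ge\varrho_0\int w\tilde F$. By (\ref{k}), $\int w\tilde F\ge\varepsilon\varepsilon_1-\frac34\varepsilon^2$. Using (\ref{Delta}) we obtain
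\begin{align*}
2\Delta\varepsilon_2+\kappa\Delta\varepsilon+\int w\tilde F&\ge\tfrac14\varepsilon^2+(1+\kappa)\varepsilon\varepsilon_2,\\
2\Delta\varepsilon_2+\kappa\Delta\varepsilon&\ge\kappa\varepsilon^2+(1+\kappa)\varepsilon\varepsilon_2.
\end{align*}
Average these with the weights $\varrho_0$ and $1-\varrho_0$. The coefficient of $\varepsilon^2$ is at least $\frac14-2\kappa(\frac14-\kappa)_+\ge\frac7{32}$. Hence
$$(2+\kappa)(\Lambda-\Lambda_0)\ge\tfrac7{32}\varepsilon^2+(1+\kappa)\varepsilon\varepsilon_2-(2+\kappa)\sqrt{\varepsilon^3\varepsilon_2/6}.$$
The right side is positive, because $\varepsilon>0$ and $\frac78(1+\kappa)>\frac16(2+\kappa)^2$ for $0\le\kappa\le1$.\done

\end{document}
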